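\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Simple Proof of the Coverage Guarantee for\\
Conformal Prediction based on Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) turns a classifier into a set predictor by calibrating a
threshold on labeled data. Penso, Goldberger and Fetaya showed that if the labels are
corrupted by uniform noise, coverage can still be guaranteed, with a finite sample
correction that is independent of the number of classes. Their proof rests on the
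Dvoretzky--Kiefer--Wolfowitz inequality with Massart's sharp constant. In this study we
prove the same theorem, with the same correction and for every admissible threshold,
using only Doob's maximal inequalities and Hoeffding's lemma. We bound the coverage
estimate at all the under-covering thresholds by conditional expectations of a single
sum of bounded i.i.d.\ variables. The argument also yields a slightly smaller correction
and allows the replacement label to depend on the input.
\end{abstract}

\section{Introduction}

When a classifier supports a high-stakes decision, a short list of classes that reliably
contains the correct one can be more useful than a single guess. Conformal Prediction
(CP) \citep{vovk2005} builds such lists for any classifier, using a labeled calibration
set to decide how long they should be.

Calibration labels are often unreliable, either because annotators make mistakes or
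because the labels were randomized to protect privacy. One can ignore the noise
\citep{einbinder2022} or correct for it \citep{sesia2025,clarkson2024}. For uniform noise,
\citet{penso2025} proposed Noise-Aware Conformal Prediction (NACP), which estimates the
clean coverage of each threshold from the noisy data. Their main theorem gives an explicit
margin $\Delta$, independent of the number of classes, such that with high probability any
threshold whose estimate exceeds the target by $\Delta$ attains the target. The difficulty
is that the estimate is not monotone in the threshold, so it does not suffice to control
it at one point. They handle this with the sharp Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality \citep{dkw1956,massart1990}, which carries nearly all the weight of the proof.

In this study we show that the DKW inequality is not needed. A centered threshold
indicator is obtained by averaging a signed rank, first above the threshold and then below
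it. Doob's inequalities remove both averages, and what remains is a sum of i.i.d.\
variables that does not involve the threshold. The complete proof takes about a page.
Section~\ref{sec:related} compares it with earlier work.

\section{Background}

\subsection{Conformal Prediction}

Let $x$ be an input with true label $y\in\{1,\dots,k\}$, and let $S(x,y)$ be a fixed
measurable real-valued conformity score. A threshold $q\in\mathbb{R}$ determines a
prediction set and its coverage:
\[
C_q(x)=\{j \mid S(x,j)\le q\},\qquad F^c(q)=p(y\in C_q(x))=p(S(x,y)\le q).
\]
Given $\alpha\in(0,1)$, calibration seeks a threshold with $F^c(q)\ge 1-\alpha$. We assume
nothing about the distribution of the scores, and ties are allowed. Randomized scores are
covered by regarding the auxiliary random variable as part of $x$.

\subsection{Standard Inequalities}

Besides Jensen's inequality we use two textbook results. The first is Doob's pair of
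maximal inequalities for finite martingales \citep[Section~4.4]{durrett2019}. Let $Z\ge0$
be bounded and let $Z^*=\max_{\mathcal G}\E[Z\mid\mathcal G]$, where $\mathcal G$ ranges
over finitely many nested $\sigma$-algebras. Then for $c>0$ and $m>1$:
\begin{align}
p(Z^*\ge c)&\le \E[Z]/c, \label{doob1}\\
\E[(Z^*)^m]&\le \Big(\frac{m}{m-1}\Big)^m\,\E[Z^m]. \label{doob2}
\end{align}
The second is Hoeffding's lemma \citep{hoeffding1963}. If $\xi$ takes values in an interval
of length $L$, then for every $\lambda>0$:
\begin{equation}
\E\,e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2L^2/8}. \label{hoeff}
\end{equation}

\section{CP Coverage based on Noisy Labels}

\subsection{Estimating the Coverage Given Noisy Labels}

We recall the setting of \citet{penso2025}. Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d.\
copies of $(x,y)$ and let $\epsilon\in[0,1)$ be the noise level. Independently of these
pairs and of each other, draw binary variables $z_i$ with $p(z_i=1)=\epsilon$ and uniform
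labels $u_i\in\{1,\dots,k\}$. The calibration set consists of the pairs $(x_i,\tilde y_i)$,
where $\tilde y_i=y_i$ if $z_i=0$ and $\tilde y_i=u_i$ if $z_i=1$. NACP estimates $F^c(q)$
by
\begin{equation}
\hat F^c(q)=\frac{\hat F^n(q)-\epsilon\hat F^r(q)}{1-\epsilon},\quad
\hat F^n(q)=\frac1n\sum_i\ind{S(x_i,\tilde y_i)\le q},\quad
\hat F^r(q)=\frac1n\sum_i\frac{|C_q(x_i)|}{k}.
\label{est}
\end{equation}
For a fixed $q$, the quantity $(1-\epsilon)\hat F^c(q)$ is an average of i.i.d.\ variables
in $[-\epsilon,1]$, so Hoeffding's bound applies to it. The threshold, however, is chosen
from the data, and $\hat F^c$ can decrease as labels other than $\tilde y_i$ enter
$C_q(x_i)$. We will see that treating all the under-covering thresholds together costs
only a factor of $4$ over the bound for one of them.

\subsection{Coverage Guarantee}

We start by comparing a centered counting process with a sum of signed ranks. We write
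$\sgn(t',t)=\ind{t'>t}-\ind{t'<t}$.

\begin{lemma}\label{lem}
Let $T_1,\dots,T_n$ be independent, each taking finitely many values in
$[-\infty,\infty]$. Let $H_i(q)=p(T_i\le q)$, let $T_i'$ be an independent copy of $T_i$,
and define
\[
D(q)=\sum_i\big(\ind{T_i\le q}-H_i(q)\big),\qquad
r_i=\E[\sgn(T_i',T_i)\mid T_i],\qquad R=\sum_i r_i .
\]
Then for all $a\in\mathbb{R}$ and $\lambda>0$:
\[
p\Big(\max_{q\in\mathbb{R}}D(q)\ge a\Big)\le 4\,\E\,e^{\lambda(R-a)} .
\]
\end{lemma}

\begin{proof}
Since $\sgn$ is antisymmetric, the outcomes in which $T_i$ and $T_i'$ are both at most $q$
cancel in expectation, and so do those in which both exceed $q$. Hence, whenever the
conditioning event has positive probability,
\begin{equation}
\E[r_i\mid T_i\le q]=1-H_i(q),\qquad \E[r_i\mid T_i>q]=-H_i(q). \label{means}
\end{equation}
Let $\cA_q$ be generated by the events $\{T_i\le t\}$ for all $i$ and all real $t\le q$,
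and let $\cB_q$ be generated by those with $t\ge q$. Each of the two families is finite and
nested. Both $\cA_q$ and $\cB_q$ tell us whether $T_i\le q$. Beyond that, $\cA_q$ reveals
$T_i$ only if $T_i\le q$, and $\cB_q$ reveals it only if $T_i>q$. By independence and
(\ref{means}),
\[
\E[r_i\mid\cA_q]=r_i\ind{T_i\le q}-H_i(q)\ind{T_i>q}.
\]
Conditioning this on $\cB_q$ replaces the remaining $r_i$ by $1-H_i(q)$, which leaves
$\ind{T_i\le q}-H_i(q)$. Summing over $i$ we obtain
\begin{equation}
D(q)=\E\big[\,\E[R\mid\cA_q]\;\big|\;\cB_q\big]. \label{key}
\end{equation}
Put $Y=\max_q e^{\lambda\E[R\mid\cA_q]}$. Jensen's inequality gives
\[
e^{\lambda D(q)}\le\E[Y\mid\cB_q]\ \text{ for every } q,\qquad
Y\le\max_q\big(\E[e^{\lambda R/2}\mid\cA_q]\big)^2 .
\]
Applying (\ref{doob1}) to the first bound and (\ref{doob2}) with $m=2$ to the second yields
\[
p\Big(\max_q D(q)\ge a\Big)\le e^{-\lambda a}\,\E Y\le 4e^{-\lambda a}\,\E\,e^{\lambda R}.
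\qedhere
\]
\end{proof}

We can now prove the main theorem of \citet[Theorem~5]{penso2025}.

\begin{theorem}\label{thm}
Let $\delta\in(0,1)$, $h=\frac{1-\epsilon}{1+\epsilon}$ and
$\Delta=\sqrt{\frac{\log(4/\delta)}{2nh^2}}$. With probability at least $1-\delta$ over the
noisy calibration set, every threshold $q$ with $\hat F^c(q)\ge1-\alpha+\Delta$ satisfies
\[
p(y\in C_q(x))\ge 1-\alpha,
\]
where the last probability is over an independent clean test pair $(x,y)$.
\end{theorem}

\begin{proof}
Let $Q=\{q\mid F^c(q)<1-\alpha\}$ be the left half-line of under-covering thresholds. We
need to bound the probability of the event $E$ that $\hat F^c(q)\ge1-\alpha+\Delta$ for some
$q\in Q$.\footnote{The event $E$ is measurable, since it suffices to test the $nk$
thresholds $S(x_i,j)$.} Put $b_i=\ind{S(x_i,y_i)\in Q}$, so that
$\E b_i=\sup_{q\in Q}F^c(q)\le1-\alpha$.

Move the scores of the labels that were not replaced to the two ends of the line:
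\[
T_i=\begin{cases}
S(x_i,u_i) & \text{if } z_i=1,\\
-\infty & \text{if } z_i=0 \text{ and } b_i=1,\\
+\infty & \text{if } z_i=0 \text{ and } b_i=0.
\end{cases}
\]
Given the clean pairs $(x_i,y_i)$, the $T_i$ are independent and take finitely many values.
Define $H_i$, $D$ and $r_i$ as in Lemma~\ref{lem} under this conditional distribution, so
that
\begin{equation}
H_i(q)=(1-\epsilon)b_i+\epsilon\,|C_q(x_i)|/k. \label{Hi}
\end{equation}
If $q\in Q$, then $S(x_i,\tilde y_i)\le q$ implies $T_i\le q$. Therefore (\ref{est}) and
(\ref{Hi}) give
\[
n(1-\epsilon)\hat F^c(q)\le D(q)+(1-\epsilon)\sum_i b_i\qquad\text{for all } q\in Q .
\]
Apply Lemma~\ref{lem} with $a=(1-\epsilon)\sum_i(1-\alpha+\Delta-b_i)$ and average over the
clean pairs:
\begin{equation}
p(E)\le 4\,\E\exp\Big(\lambda\sum_i\big(\xi_i-(1-\epsilon)(1-\alpha+\Delta)\big)\Big),
\qquad \xi_i=r_i+(1-\epsilon)b_i . \label{chernoff}
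\end{equation}

Each $\xi_i$ is the same function of $(x_i,y_i,z_i,u_i)$, so the $\xi_i$ are i.i.d.
Antisymmetry gives $\E r_i=0$, and hence $\E\xi_i\le(1-\epsilon)(1-\alpha)$. If $b_i=1$,
then $T_i'=-\infty$ with probability $1-\epsilon$, so $r_i\in[-1,\epsilon]$. If $b_i=0$,
then $T_i'=+\infty$ with probability $1-\epsilon$, so $r_i\in[-\epsilon,1]$. In both cases
$\xi_i\in[-\epsilon,1]$. Substituting (\ref{hoeff}) in (\ref{chernoff}) and taking
$\lambda=4h\Delta/(1+\epsilon)$, we obtain
\[
p(E)\le4\exp\Big(\frac{n\lambda^2(1+\epsilon)^2}{8}-n\lambda(1-\epsilon)\Delta\Big)
=4\exp(-2nh^2\Delta^2)=\delta. \qedhere
\]
\end{proof}

The proof accounts for each part of $\Delta$. The number $4$ is the constant in Doob's
$L^2$ inequality, $1+\epsilon$ is the length of the interval containing $\xi_i$, and
$1-\epsilon$ is the normalization in (\ref{est}). None of them involves the number of
classes.

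\subsection{A More General Noise Model}

The same argument gives slightly more than the original theorem. Suppose that, given
$(x_i,y_i)$, the replacement label $u_i$ is drawn from a known distribution
$\pi(\cdot\mid x_i)$. As before, the samples are i.i.d.\ and $z_i$ is independent of
$(x_i,y_i,u_i)$. In (\ref{est}) we now take
$\hat F^r(q)=\frac1n\sum_i\pi(C_q(x_i)\mid x_i)$. Uniform noise is the case
$\pi(j\mid x)=1/k$.

\begin{corollary}
In this noise model, the conclusion of Theorem~\ref{thm} holds with the smaller correction
$\Delta=\sqrt{\frac{\log(e/\delta)}{2nh^2}}$.
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem}, Jensen's inequality gives
$Y\le\max_q(\E[e^{\lambda R/m}\mid\cA_q])^m$ for every $m>1$. By (\ref{doob2}), the
constant $4$ can be replaced by $(m/(m-1))^m$, and hence by its limit $e$. In the proof of
Theorem~\ref{thm}, uniformity was used only in (\ref{Hi}). That equation becomes
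$H_i(q)=(1-\epsilon)b_i+\epsilon\,\pi(C_q(x_i)\mid x_i)$, which matches the new
$\hat F^r$. The rest is unchanged.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \citet{penso2025}, from which we take the estimator (\ref{est}) and the
statement of Theorem~\ref{thm}; see also \citet{penso2026}. The earlier noise-corrected
methods of \citet{sesia2025} and \citet{clarkson2024} guarantee coverage on average over
calibration sets, with corrections that depend on $k$.

We first review the original proof. It uses the sharp DKW inequality
\begin{equation}
p\Big(\sup_q|\hat F(q)-F(q)|>t\Big)\le2e^{-2nt^2} \label{dkw}
\end{equation}
for the empirical CDF $\hat F$ of $n$ i.i.d.\ samples from $F$. This is applied with
$t=h\Delta$ to $\hat F^n$ and to $\hat F^r$, and a union bound combines the two. To make
this route self-contained, two things have to be supplied.

The first is a proof of (\ref{dkw}). The proof of \citet{massart1990} is long and
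technical. \citet{reeve2024} found a much shorter one, which combines a reverse martingale
and Doob's inequality with a saddle point analysis and a lower bound on the binary relative
entropy. \citet{leboudec2026} gave a further elementary proof.

The second is an argument for $\hat F^r$. This function is the empirical CDF of the $nk$
scores $S(x_i,j)$, which are in general neither independent nor identically distributed,
so (\ref{dkw}) does not apply to it as stated. The step can be repaired, because $\hat F^r$
is an average of $k$ ordinary empirical CDFs, but this takes an additional convexity
argument of the kind used for non-identically distributed samples by \citet{shorack1986}.

Our proof needs neither of these. It never compares $\hat F^r$ with its mean, since
$\hat F^r$ is absorbed into the conditional centering (\ref{Hi}). It also proves no sharp
inequality for empirical CDFs. For a general sample, Lemma~\ref{lem} and (\ref{hoeff}) give
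only the one-sided bound $4e^{-nt^2/2}$, whose exponent is four times worse than that of
(\ref{dkw}). This crude tool recovers the full theorem because all but an $\epsilon$
fraction of the conditional mass of $T_i$ sits at one end of the line, which shortens the
range of the rank from $2$ to $1+\epsilon$. The DKW route does provide, as an intermediate
step, a two-sided confidence band for the whole of $F^c$ \citep[Lemma~4]{penso2025}. The
coverage theorem does not require that band, and we do not derive it.

The ingredients of our proof have precedents. Counting the scores that fall below the true
quantile is the standard way to obtain training-conditional coverage with clean labels
\citep[see][]{vovk2012}, and our proof reduces to this when $\epsilon=0$. The signed rank
$r_i$ is an affine function of the ridit of \citet{bross1958} and is the negative of the
residual of \citet{li2012}. Equation (\ref{means}) is its known behavior when adjacent
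categories are merged \citep{brockett1977,li2012}. Martingales indexed by the threshold are
classical in empirical process theory \citep{shorack1986}. Deriving a maximal inequality
from an iterated conditional expectation goes back to \citet{rota1962}, and applying Doob's
inequality once for each of two filtrations is the device of \citet{cairoli1970}. Our
contribution is to combine these through (\ref{key}) and the variables $T_i$. We are not
aware of an earlier use of this combination.

\section{Conclusions}

We gave a short and complete proof of the NACP coverage guarantee, under the original
assumptions and with the original correction term. It uses one identity for signed ranks,
followed by the inequalities of Doob and Hoeffding. The same proof replaces
$\log(4/\delta)$ by $\log(e/\delta)$ and allows any known input-dependent distribution of
the replacement label. We assumed throughout that a label is kept with a fixed probability
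and is otherwise redrawn without regard to its true value. Whether a similar argument
handles an arbitrary invertible noise matrix is a question we leave for future work.

\end{document}
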